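\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\reg}{Reg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
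\newcommand{\cX}{\mathcal{X}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Transmit with the Least Regret:
The Minimax Cost of Online Rate Maximization in MIMO--OFDM Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor of two, how much throughput a secondary user of a
MIMO--OFDM cognitive radio network must lose in the long run because its channel
cannot be predicted. Mertikopoulos and Belmega posed this problem in terms of
regret against the best fixed transmit profile, with a target of $O(\sqrt T)$
over $T$ slots for bounded channels. Consider $K$ subcarriers, $m$ transmit
dimensions and channels of rank at most $r$. We give a policy whose regret is at
most $\frac12 K\sum_{j<r}(m-j)^2\log(6Km^2(T+1))+Kr$ for every $T$ and every
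channel sequence, with no upper or lower bound on the gains. We also prove that
no policy can improve the coefficient of $\log T$ by more than a factor of two,
however small the signal-to-noise ratio. The minimax regret is therefore of order
$Krm^2\log T$ as $T\to\infty$. For square arrays this is cubic in the number of
antennas, although the transmitter controls only quadratically many parameters.
The ratio of our two bounds tends to one when $r/m\to0$. For $r=1$ and
$K,m\geq2$ they coincide, and the minimax regret is $(\frac12Km^2+o(1))\log T$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{U}{nlicensed} users of a cognitive radio network transmit in
whatever frequency bands and spatial directions the licensed users leave open.
These opportunities appear and vanish without notice. A secondary user (SU) with
several antennas and several subcarriers must therefore choose its signal
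covariance before it knows the interference that it will meet, and often without
a statistical model of that interference.

Mertikopoulos and Belmega \cite{MB14} proposed to judge such a user by its
\emph{regret}, the throughput lost over $T$ slots relative to the best fixed
transmit profile. Their main theorem states the bound
\begin{equation}\label{eq:old}
\reg_T\leq\Big(\eta^{-1}\big(\log K+\textstyle\sum_k\log m_k\big)
+4P^2M^2\eta\Big)\sqrt T
\end{equation}
for a policy called augmented exponential learning (AXL). Here $K$ is the number
of subcarriers, $m_k$ the number of open spatial dimensions on subcarrier $k$,
$P$ the power budget, $M$ a bound on the gradients of the rate, and $\eta$ a
learning parameter. The order $PM\sqrt{T\log\sum_km_k}$ is attained by mirror
descent on the whole covariance matrix \cite{KSST12,BMNS18}, although AXL itself
needs a correction (Proposition~\ref{prop:AXL}). Related guarantees are known for
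power control \cite{SMT15} and for delayed, inaccurate feedback \cite{YN15}. For
energy efficiency, logarithmic regret was obtained in \cite{MB15} when the channel
gains stay above a threshold.

Faster rates also follow from the theory that grew out of universal portfolios
\cite{Cov91,CO96}. Suppose that every subcarrier has $m$ transmit dimensions and
rank at most $r$. The rate is then $1/(Kr)$-exp-concave, so continuous
exponential weights have regret about $K^2rm^2\log T$ for arbitrary gains
\cite{HAK07,LT26}. The case $K=r=1$ is essentially online learning of quantum
states with logarithmic loss. There, the upper bound $O(m^2\log T)$ \cite{ZAK22}
has the right exponent of $m$ \cite{LT26}, and a lower bound
$\frac12(m^2-1)\log T-O_m(1)$ is reported in \cite[\S10.30.21]{Sen26}.

The closest work on higher ranks is that of Asadollahi and Ostrovskii \cite{AO26}
on online D-optimal design. It concerns a single log-determinant and a
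\emph{diagonal} decision matrix. For $r\leq m/2$ they obtain regret
$O(rm\log T)$ from a tempered posterior and Minkowski's determinant inequality,
and they show that this is tight up to a subpolynomial factor. They also treat
$r>m/2$. For full covariance matrices we know of no lower bound above the order
$m^2\log T$ per subcarrier. The dependence of the optimal regret on both $K$ and
$r$ has thus remained open.

In this paper we show that the answer is $Krm^2\log T$, and we locate the leading
constant within a factor of two. One factor $K$ in the exp-concave bound can be
removed, even though the subcarriers share a power budget. The factor $r$ cannot
be removed.

Several of our tools come from elsewhere. Sums of relative entropies of nested
marginals were used by Asadi and Abbe \cite{AA20} for neural networks. Our
telescoping argument is a form of generalized mixability \cite{RFWM15}. Keeping
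one distribution per component, coupled only through the means, follows the
Component Bayes method \cite{KvE15}. Our prior is a matrix analogue of the
Dirichlet$(1/2)$ prior of \cite{CO96}. The converse uses the Jensen-gap method of
\cite{AABR09}, and it leads to the effective dimension that also appears in
\cite{AO26}. To our knowledge, the new ingredients are a layered form of
Minkowski's inequality, a smoothing bound based on subharmonicity, and a family
of channels of effective dimension $\Theta(rm^2)$.

\subsection*{Paper Outline and Summary of Results}

Section~\ref{sec:model} describes the model. Section~\ref{sec:single} gives two
estimates for a single subcarrier. Section~\ref{sec:full} combines them into a
policy for the full problem and bounds its regret (Theorem~\ref{thm:upper}). It
also gives a finite-dimensional alternative for bounded channels.
Section~\ref{sec:converse} contains the converse (Theorem~\ref{thm:lower}) and
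the resulting description of the minimax regret (Corollary~\ref{cor:minimax}).
All proofs are in the appendix.

\section{System Model}\label{sec:model}

\subsection{The Network Model}

We use the model of \cite{MB14} and consider one SU, which treats interference as
Gaussian noise. After null-shaping, $m_k$ transmit dimensions remain on
subcarrier $k\in\{1,\dots,K\}$. Let $\widetilde\bH_k(t)$ be the channel in slot
$t$ after whitening the interference and noise, and put
$\bG_k(t)=\widetilde\bH_k(t)^\dag\widetilde\bH_k(t)$. The rate of the transmit
profile $\bP=\diag(\bP_1,\dots,\bP_K)$, in nats, is \cite{Tel99}
\begin{equation}\label{eq:rate}
\Phi(\bP;t)=\sum_k\phi_{\bG_k(t)}(\bP_k),\qquad
\phi_\bG(\bP_k)=\log\det\big(\bI+\bG^{1/2}\bP_k\bG^{1/2}\big).
\end{equation}
Our only standing assumption on the channels is
\begin{equation}\label{eq:rank}
\rank\bG_k(t)\leq r_k\quad\text{for known integers }1\leq r_k\leq m_k.
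\end{equation}
It always holds with $r_k$ equal to the smaller of $m_k$ and the number of
receive antennas. With a total power $P$ and a cap $\bar p_k\in(0,P]$ on
subcarrier $k$, the feasible set is
\[
\cX=\big\{\bP:\ \bP_k\succeq0,\ \tr\bP_k\leq\bar p_k,\
\textstyle\sum_k\tr\bP_k=P\big\}.
\]
We take $\bar p_1=P$ if $K=1$. If $K\geq2$ we assume $\sum_k\bar p_k>P$, so that
the caps do not dictate the power allocation.

Let $\cE$ be the real space of block-diagonal Hermitian matrices with the trace
inner product, and let $\cZ\subset\cE$ be the subspace of traceless matrices. Put
\[
p_k^\circ=\frac{P\bar p_k}{\sum_l\bar p_l},\qquad
\bP_k^\circ=\frac{p_k^\circ}{m_k}\bI .
\]
Then $\bar p_k/K\leq p_k^\circ\leq\bar p_k$, and $\cX$ contains a neighborhood of
$\bP^\circ$ in $\bP^\circ+\cZ$.

On a single subcarrier, the derivatives of $\phi_\bG$ at $\bP\succeq0$ in a
Hermitian direction $\bX$ are
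\begin{equation}\label{eq:deriv}
d\phi_\bG[\bX]=\tr(\bM\bX),\quad
d^2\phi_\bG[\bX,\bX]=-\tr(\bM\bX\bM\bX),\quad
\bM=\bG(\bI+\bP\bG)^{-1}.
\end{equation}
The gradient $\bM$ has the same rank as $\bG$ and satisfies
$0\preceq\bM\preceq\bG$.

\subsection{Online Optimization and Minimax Regret}

In slot $t$ the SU chooses $\bP(t)\in\cX$ and then observes the gradient matrices
$\bM_k(t)$ of \eqref{eq:deriv}. This is the perfect channel state information
(CSI) setting of \cite{MB14}. Since $\bG=\bM(\bI-\bP\bM)^{-1}$, this feedback
reveals $\bG_k(t)$. The regret against $\bP_0\in\cX$ is
\[
\reg_T(\bP_0)=\sum_{t=1}^T\big[\Phi(\bP_0;t)-\Phi(\bP(t);t)\big].
\]
For $M\in(0,\infty]$, the \emph{minimax regret} is
\[
\cR_T(M)=\inf_{\text{policies}}\ \sup_{\text{channels}}\
\ex\max_{\bP_0\in\cX}\reg_T(\bP_0).
\]
The policy may be randomized and may know $T$ and $M$. The supremum is over
sequences, fixed in advance, that satisfy \eqref{eq:rank} and
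$\|\bG_k(t)\|\leq M$ in operator norm.

The baseline \eqref{eq:old} requires one qualification. AXL writes
$\bP_k=p_k\bQ_k$ with $\tr\bQ_k=1$ and learns the two factors separately. The
rate is concave in each factor but not in the pair, and the analysis in
\cite{MB14} needs joint concavity. A subcarrier may then lose its power before
its best beam has been learned.

\begin{proposition}\label{prop:AXL}
For every $\eta>0$ there is a static channel, with $K=128$ and $m_k=2$, on which
Algorithm~1 of \cite{MB14} has regret linear in $T$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:AXL}.\end{IEEEproof}

Mirror descent on $\bP$ itself does not have this defect, so the rate $O(\sqrt T)$
in \eqref{eq:old} is achievable and remains the proper point of comparison.

\section{Covariance Optimization on a Single Subcarrier}\label{sec:single}

Our policy keeps a probability law over the covariance matrices of each
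subcarrier and transmits its mean. We need to know how the mean of one law
compares with the average rate of another, and how cheaply a law can imitate a
fixed matrix. In this section we drop the index $k$.

\subsection{A Layered Minkowski Inequality}

For an $m\times m$ matrix $\bP$, let $\bP^{[j]}$ be its principal submatrix on the
indices $j,\dots,m$. If $\bP$ has law $\mu$, let $\mu^{[j]}$ be the law of
$\bP^{[j]}$. Define the \emph{layered divergence}
\[
D_r(\nu\|\mu)=\sum_{j=1}^r\KL\big(\nu^{[j]}\,\|\,\mu^{[j]}\big),
\]
where $\KL$ denotes relative entropy.

\begin{proposition}\label{prop:mink}
Let $\mu,\nu$ be compactly supported laws on the positive semidefinite
$m\times m$ matrices. For every $\bG\succeq0$ of rank at most $r$,
\begin{equation}\label{eq:mink}
\ex_\nu\,\phi_\bG(\bP)\leq\phi_\bG(\ex_\mu\bP)+D_r(\nu\|\mu).
\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:mink}.\end{IEEEproof}

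\begin{remark}
Minkowski's inequality, used as in \cite{AO26}, gives \eqref{eq:mink} with the
larger penalty $r\KL(\nu\|\mu)$. In $D_r$, the entries of $\bP^{[j]}$ outside
$\bP^{[j+1]}$ are charged only $\min\{j,r\}$ times.
\end{remark}

\subsection{Imitating a Fixed Covariance Matrix}

Let $\bV$ be a random upper triangular matrix with independent entries. Its
diagonal entries are uniform on $[0,\sqrt{3\bar p}]$, and the entries above the
diagonal are uniform on the complex disc $\{|z|\leq\sqrt{3\bar p}\}$. Our
\emph{prior} $\pi$ is the law of $\bV\bV^\dag$. Put
\begin{equation}\label{eq:U}
U(m,r)=\sum_{j=0}^{r-1}(m-j)^2 .
\end{equation}

\begin{proposition}\label{prop:smooth}
Let $\bP_0\succeq0$ with $\tr\bP_0\leq\bar p$, let $\varepsilon\in(0,1)$, and let
$p\in(0,\bar p]$. There is a law $\nu$ on the support of $\pi$ such that:
\begin{enumerate}
\item[(i)] $\ex_\nu\tr\bP=(1-\varepsilon)\tr\bP_0+\varepsilon p$;
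\item[(ii)] $\ex_\nu\phi_\bG(\bP)\geq\phi_\bG(\bP_0)+r\log(1-\varepsilon)$ for
every $\bG\succeq0$ of rank at most $r$;
\item[(iii)] $D_r(\nu\|\pi)\leq\frac12U(m,r)
\log\big(6m^2\bar p/(\varepsilon p)\big)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:smooth}.\end{IEEEproof}

\begin{remark}
The proof rests on the fact that circularly symmetric noise added to a precoder
never lowers the average rate. Noise of amplitude $\sqrt\varepsilon$ costs only
$\varepsilon$ in power. This explains both the factor $\frac12$ in (iii) and the
absence of any dependence on the channel gain.
\end{remark}

\section{Learning in the Full MIMO--OFDM Problem}\label{sec:full}

\subsection{Layered Entropic Learning}

Let $\pi_k$ be the prior with parameters $m_k$ and $\bar p_k$. Let $\mathcal N$
be the set of tuples $\nu=(\nu_1,\dots,\nu_K)$, with $\nu_k$ a law on the support
of $\pi_k$, such that
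\[
\diag(\ex_{\nu_1}\bP_1,\dots,\ex_{\nu_K}\bP_K)\in\cX .
\]
The power constraints are thus imposed on the means only. After $t$ slots, the
score of $\nu\in\mathcal N$ is
\begin{equation}\label{eq:score}
J_t(\nu)=\sum_k\Big[\sum_{s=1}^t\ex_{\nu_k}\phi_{\bG_k(s)}(\bP_k)
-D_{r_k}(\nu_k\|\pi_k)\Big].
\end{equation}

\begin{center}
\fbox{\parbox{0.85\textwidth}{
\textbf{Layered entropic learning (LEL).} In each slot $t=1,2,\dots$:
\begin{enumerate}
\item let $\mu(t)$ be the unique maximizer of $J_{t-1}$ over $\mathcal N$;
\item transmit with covariance $\bP_k(t)=\ex_{\mu_k(t)}\bP_k$ on each subcarrier $k$;
\item observe $\bM_k(t)$ and recover
$\bG_k(t)=\bM_k(t)\big(\bI-\bP_k(t)\bM_k(t)\big)^{-1}$.
\end{enumerate}}}
\end{center}

The policy is deterministic, uses only local CSI, and is feasible in every slot.
It has no learning rate and does not need to know the horizon. Our first main
result is the following.

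\begin{theorem}\label{thm:upper}
For every channel sequence satisfying \eqref{eq:rank}, every $T\geq1$ and every
$\bP_0\in\cX$, LEL satisfies
\begin{equation}\label{eq:upper}
\reg_T(\bP_0)\leq\sum_{k=1}^K
\Big[\tfrac12U(m_k,r_k)\log\big(6Km_k^2(T+1)\big)+r_k\Big].
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

\begin{remark}
The average regret is $O(T^{-1}\log T)$, compared with $O(T^{-1/2})$ in
\eqref{eq:old}. The bound does not depend on $P$, on the caps, or on the channel
gains. It holds sequence by sequence, so it also covers interferers that react to
the SU.
\end{remark}

\begin{remark}
For identical subcarriers, the coefficient of $\log T$ in \eqref{eq:upper} is
between $\frac16Krm^2$ and $\frac12Krm^2$. The exp-concave bound of
\cite{HAK07,LT26} has the coefficient $Kr(Km^2-1)$.
\end{remark}

\begin{remark}
For short horizons or very weak channels, the $\sqrt T$ guarantee of mirror
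descent can be smaller than \eqref{eq:upper}. A user who knows $M$ can run mirror
descent until the two guarantees cross, and then start LEL. Since the right side
of \eqref{eq:upper} divided by $\sqrt T$ is decreasing, the regret is then at most
twice the smaller guarantee for every $T$.
\end{remark}

\subsection{A Finite-Dimensional Policy for Bounded Channels}

LEL solves a concave program over probability laws, and we make no claim about its
running time. If $\|\bG_k(t)\|\leq M<\infty$, the order $\sum_kr_km_k^2\log T$ can
also be reached by adapting the online Newton step of \cite{HAK07}. Put
$\beta=PM$ and $\bM(t)=\diag(\bM_1(t),\dots,\bM_K(t))$. Starting from
$\bP(1)=\bP^\circ$, define operators $\cA_t$ on $\cE$ and profiles $\bP(t+1)$ by
\begin{equation}\label{eq:newton}
\begin{aligned}
\cA_t(\bX)&=P^{-2}\bX+(1+\beta)^{-1}\textstyle\sum_{s\leq t}\bM(s)\bX\bM(s),\\
\bP(t+1)&=\argmax_{\bP\in\cX}
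\big\{\tr(\bM(t)\bP)-\tfrac12\|\bP-\bP(t)\|_{\cA_t}^2\big\},
\end{aligned}
\end{equation}
where $\|\bX\|_\cA^2=\tr(\bX\cA(\bX))$. Each slot requires one convex quadratic
program over $\cX$, whose size does not grow with $t$.

\begin{proposition}\label{prop:newton}
If $\|\bG_k(t)\|\leq M$ for all $k$ and $t$, the policy \eqref{eq:newton} satisfies
\[
\reg_T(\bP_0)\leq1+\frac{1+\beta}{2}\sum_kr_km_k^2\log(1+\beta T)
\quad\text{for all }\bP_0\in\cX .
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:newton}.\end{IEEEproof}

\section{A Matching Converse}\label{sec:converse}

Counting parameters suggests a regret of $\frac12\log T$ for each of the $m^2$
real coordinates of a covariance matrix. The next result shows that many
coordinates can be made to cost a multiple of this, by letting several spatial
streams respond to one coordinate and to no other. Write $x_+=\max\{x,0\}$ and put
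\begin{equation}\label{eq:L}
L(m,r)=\sum_{j=0}^{r-1}(m-2j)_+^2 .
\end{equation}
Let $\mathcal I_m=\{(j,s):0\leq j<m,\ 1\leq s\leq2m-2j-1\}$. To $\alpha=(j,s)$
attach the multiplicity $\rho_\alpha=\min\{r,\lfloor j/2\rfloor+1\}$. Exactly
$(m-l)_+^2$ indices have $j\geq l$, so
\begin{equation}\label{eq:count}
|\mathcal I_m|=m^2,\qquad\sum_{\alpha\in\mathcal I_m}\rho_\alpha=L(m,r).
\end{equation}

\begin{proposition}\label{prop:probe}
For $\delta\in(0,1)$ and $\alpha\in\mathcal I_m$ there are Hermitian $m\times m$
matrices $\bX_\alpha$ and $m\times\rho_\alpha$ matrices $\bF_\alpha$, depending on
$\delta$, such that
\[
\lim_{\delta\to0}\bF_\alpha^\dag\bX_{\alpha'}\bF_\alpha
=\mathbf 1\{\alpha=\alpha'\}\,\bI_{\rho_\alpha}
\quad\text{for all }\alpha,\alpha'\in\mathcal I_m .
\]
If $m\geq2$, there is also a vector $\mathbf f=\mathbf f(\delta)$ with
$\mathbf f^\dag\bX_{\alpha'}\mathbf f\to-\mathbf 1\{\alpha'=(1,1)\}$.
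\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:probe}.\end{IEEEproof}

\begin{remark}
Large spaces of Hermitian matrices of high rank, or with many positive
eigenvalues, are known from quantum tomography \cite{HMW13,CDJ13}. Here we need
more: each basis matrix must be positive on a subspace where all the others are
negligible.
\end{remark}

From now on write $U=\sum_kU(m_k,r_k)$ and $L=\sum_kL(m_k,r_k)$. Let $\chi=0$ if
$K\geq2$ and $\max_km_k\geq2$, and let $\chi=1$ otherwise. Our second main result
is the following.

\begin{theorem}\label{thm:lower}
For every $M\in(0,\infty]$,
\[
\liminf_{T\to\infty}\frac{\cR_T(M)}{\log T}\geq\frac{L-\chi}{2}.
\]
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{app:urn} and \ref{app:lower}.\end{IEEEproof}

\begin{corollary}\label{cor:minimax}
Exclude the trivial case $K=m_1=1$, and let $M\in(0,\infty]$. Every limit point
$c$ of $\cR_T(M)/\log T$ satisfies
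\begin{equation}\label{eq:sandwich}
\frac1{12}\sum_kr_km_k^2\leq\frac U4\leq\frac{L-\chi}2\leq c
\leq\frac U2\leq\frac12\sum_kr_km_k^2 .
\end{equation}
If $\chi=0$, then also
\begin{equation}\label{eq:massive}
c\geq\frac12\sum_kr_km_k^2\Big(1-\frac{2(r_k-1)}{m_k}\Big).
\end{equation}
In particular, if $\chi=0$ and $r_k=1$ for all $k$, then
$\cR_T(M)=\big(\frac12\sum_km_k^2+o(1)\big)\log T$.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

\begin{remark}
LEL thus has the optimal leading constant for a single receive antenna when
$\chi=0$. It is asymptotically optimal for large transmit arrays, where
$r_k/m_k\to0$. The exact value $\frac12\sum_km_k^2$ exceeds $\frac12\dim\cX$: the
total power constraint removes a parameter but does not reduce the leading term
of the regret.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} is asymptotic in $T$ for fixed dimensions. Its channels
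are badly conditioned, and we do not estimate the horizon at which the bound
takes effect.
\end{remark}

\section{Conclusions}

The minimax regret of online rate maximization in a MIMO--OFDM system is of order
$\sum_kr_km_k^2\log T$ as $T\to\infty$, whether the channel gains are small or
unbounded. A single policy without tuning parameters attains this order. Its
leading constant is within a factor of two of the optimum for all antenna
configurations, and it is optimal for multicarrier arrays that serve a
single-antenna receiver.

Three questions remain. The first is the exact constant when the rank is
comparable to the array size; for $r=m$ our bounds are about $Km^3/12$ and
$Km^3/6$. The second is whether \eqref{eq:upper} can be attained in polynomial
time. The third is the effect of imperfect CSI, which \cite{MB14} considers and we
have not treated.

\appendix[Technical Proofs]

We first prove the achievability results, then the converse, and finally
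Proposition~\ref{prop:AXL}.

\subsection{The Layered Minkowski Inequality}\label{app:mink}

\begin{lemma}\label{lem:inertia}
Let $\bM\succeq0$ and let $\bX$ be Hermitian, both $m\times m$. Suppose that
$\rank\bM\leq j$, or that $j<m$ and $\bX^{[j+1]}=0$. Then
$(\tr\bM\bX)^2\leq j\tr(\bM\bX\bM\bX)$.
\end{lemma}
\begin{IEEEproof}
We claim that $\bY=\bM^{1/2}\bX\bM^{1/2}$ has at most $j$ positive and at most $j$
negative eigenvalues. This is clear in the first case. In the second case, the
Hermitian form $\bX$ vanishes on a subspace of codimension $j$. The form $\bY$
vanishes on the preimage of that subspace under $\bM^{1/2}$, which has codimension
at most $j$. So $\bY$ is not definite on any subspace of dimension $j+1$, and the
claim follows.

Now $|\tr\bY|$ is at most the absolute sum of the eigenvalues of one sign. By
Cauchy--Schwarz, that sum is at most $(j\tr\bY^2)^{1/2}$.
\end{IEEEproof}

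\begin{IEEEproof}[Proof of Proposition~\ref{prop:mink}]
Write $\phi=\phi_\bG$. We may assume $D_r(\nu\|\mu)<\infty$, so that $\nu\ll\mu$.
Let $\cF_j$ be the $\sigma$-field generated by $\bP^{[j]}$ for $j\leq r$, and let
$\cF_{r+1}$ be trivial. These $\sigma$-fields decrease with $j$. Put
\[
\bB_j=\ex_\mu[\bP\mid\cF_j],\qquad
f_j=\ex_\mu\Big[\frac{d\nu}{d\mu}\,\Big|\,\cF_j\Big],\qquad
d_j=\ex_\nu\log f_j .
\]
Then $\bB_1=\bP$ and $\bB_{r+1}=\ex_\mu\bP$. Also
$d_j=\KL(\nu^{[j]}\|\mu^{[j]})$ for $j\leq r$, and $d_{r+1}=0$.

By \eqref{eq:deriv}, the second derivative of $e^{\phi/j}$ in a direction $\bX$ is
\[
j^{-2}e^{\phi/j}\big[(\tr\bM\bX)^2-j\tr(\bM\bX\bM\bX)\big].
\]
Take $\bX=\bB_j-\bB_{j+1}$. If $j<r$, then
$\bB_j^{[j+1]}=\bP^{[j+1]}=\bB_{j+1}^{[j+1]}$ almost surely, so $\bX^{[j+1]}=0$.
If $j=r$, then $\rank\bM\leq j$. In both cases Lemma~\ref{lem:inertia} shows that
$e^{\phi/j}$ is concave on the segment from $\bB_{j+1}$ to $\bB_j$. Its tangent at
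$\bB_{j+1}$ gives
\[
W_j:=\exp\frac{\phi(\bB_j)-\phi(\bB_{j+1})}{j}
\leq1+\frac1j\tr\big[\nabla\phi(\bB_{j+1})(\bB_j-\bB_{j+1})\big].
\]
Hence $\ex_\mu[W_j\mid\cF_{j+1}]\leq1$. The variable $W_jf_{j+1}$ is nonnegative
and $\cF_j$-measurable, so Jensen's inequality yields
\[
\ex_\nu\log\frac{W_jf_{j+1}}{f_j}
\leq\log\ex_\nu\frac{W_jf_{j+1}}{f_j}
\leq\log\ex_\mu[W_jf_{j+1}]\leq0 .
\]
This says that $\ex_\nu[\phi(\bB_j)-\phi(\bB_{j+1})]\leq j(d_j-d_{j+1})$. Sum over
$j=1,\dots,r$ and use $\sum_jj(d_j-d_{j+1})=\sum_jd_j$.
\end{IEEEproof}

\subsection{Smoothing the Benchmark}\label{app:smooth}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:smooth}]
By the Cholesky factorization in reverse order,
$(1-\varepsilon)\bP_0=\bV_0\bV_0^\dag$ with $\bV_0$ upper triangular. Let $\bZ$ be
upper triangular, with independent entries on and above the diagonal that are
uniform on the complex disc $\{|z|\leq h\}$, where
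\[
h^2=\frac{4\varepsilon p}{m(m+1)},\qquad\text{so that}\qquad
\frac{2\varepsilon p}{m^2}\leq h^2\leq2\varepsilon\bar p .
\]
Let $\nu$ be the law of $(\bV_0+\bZ)(\bV_0+\bZ)^\dag$.

(i) Each of the $m(m+1)/2$ random entries of $\bZ$ has mean zero and second
absolute moment $h^2/2$. Hence $\ex\tr\bZ\bZ^\dag=\varepsilon p$.

(ii) For fixed $\bZ$ and $\zeta\in\mathbb C$, put
\[
u(\zeta)=\phi_\bG\big((\bV_0+\zeta\bZ)(\bV_0+\zeta\bZ)^\dag\big).
\]
By the Cauchy--Binet formula, $e^{u(\zeta)}$ is the sum of the squared moduli of
the maximal minors of $[\,\bI\ \ \bG^{1/2}(\bV_0+\zeta\bZ)\,]$. These minors are
polynomials in $\zeta$, so $u$ is subharmonic. Its average over $|\zeta|=1$ is
therefore at least $u(0)$. Since $\zeta\bZ$ has the same law as $\bZ$ when
$|\zeta|=1$, we obtain
$\ex_\nu\phi_\bG\geq\phi_\bG((1-\varepsilon)\bP_0)$. Finally,
$\bG^{1/2}\bP_0\bG^{1/2}$ has at most $r$ nonzero eigenvalues $\lambda$, and each
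satisfies $1+(1-\varepsilon)\lambda\geq(1-\varepsilon)(1+\lambda)$.

(iii) Multiply each column of $\bV_0+\bZ$ by the unit complex number that makes
its diagonal entry positive, and call the result $\bV$. Then $\bV\bV^\dag$ has
law $\nu$. Every entry of $\bV$ has modulus at most
\[
\sqrt{(1-\varepsilon)\bar p}+\sqrt{2\varepsilon\bar p}\leq R:=\sqrt{3\bar p},
\]
so $\nu$ is carried by the support of $\pi$.

The diagonal entries of $\bV$ are independent. The density of each at $x>0$ is
$(\pi h^2)^{-1}$ times the length of the part of the circle $\{|z|=x\}$ inside a
certain disc of radius $h$. That arc lies on the boundary of a convex subset of
the disc, so its length is at most $2\pi h$. The density is thus at most $2/h$.
Given the diagonal of $\bZ$, the entries of $\bV$ above the diagonal are
independent and uniform on discs of radius $h$.

Fix $j\leq r$ and put $q=m-j+1$. The preceding facts bound the density of
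$\bV^{[j]}$ by $(2/h)^q(\pi h^2)^{-q(q-1)/2}$. Under the prior, the corresponding
density equals $R^{-q}(\pi R^2)^{-q(q-1)/2}$ on a set that contains the range of
$\bV^{[j]}$. The ratio of the two densities is at most $(2R/h)^{q^2}$. For upper
triangular matrices, $(\bV\bV^\dag)^{[j]}=\bV^{[j]}(\bV^{[j]})^\dag$. The data
processing inequality therefore gives
\[
\KL(\nu^{[j]}\|\pi^{[j]})\leq\frac{q^2}2\log\frac{4R^2}{h^2}
\leq\frac{q^2}2\log\frac{6m^2\bar p}{\varepsilon p}.
\]
Summing over $j$ proves (iii).
\end{IEEEproof}

\subsection{The Full MIMO--OFDM Problem}\label{app:upper}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Fix $T$ and $\bP_0\in\cX$. Apply Proposition~\ref{prop:smooth} to each block of
$\bP_0$, with $\varepsilon=1/(T+1)$ and $p=p_k^\circ$, and call the resulting
tuple $\nu^*$. By (i), its mean powers are a convex combination of the powers of
$\bP_0$ and of $\bP^\circ$. Hence $\nu^*\in\mathcal N$. We have
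$T\log(1-\varepsilon)\geq-1$ and $\bar p_k/p_k^\circ\leq K$, so (ii) and (iii) give
\begin{equation}\label{eq:comp}
J_T(\nu^*)\geq\sum_{t=1}^T\Phi(\bP_0;t)
-\sum_k\Big[\tfrac12U(m_k,r_k)\log\big(6Km_k^2(T+1)\big)+r_k\Big].
\end{equation}

Next we check that the policy is well defined. The priors have compact support,
so $\mathcal N$ is convex and weakly compact. Relative entropy is weakly lower
semicontinuous, so $J_t$ is upper semicontinuous. Moreover $J_t$ is finite at
$\nu^*$, and it is strictly concave where finite because of the terms
$\KL(\nu_k\|\pi_k)$. Thus $J_t$ has a unique maximizer. Let $V_t$ be the maximum
value, and note that $V_0\leq0$.

Write $\mu=\mu(t)$, and let $\nu\in\mathcal N$ have finite score. For
$\theta\in(0,1)$, put $\mu^\theta=(1-\theta)\mu+\theta\nu\in\mathcal N$. Each
marginal on each subcarrier satisfies the identity (indices omitted)
\[
(1-\theta)\KL(\mu\|\pi)+\theta\KL(\nu\|\pi)
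=\KL(\mu^\theta\|\pi)+(1-\theta)\KL(\mu\|\mu^\theta)+\theta\KL(\nu\|\mu^\theta).
\]
Summing these identities and dropping the terms $\KL(\mu\|\mu^\theta)\geq0$ gives
\[
V_{t-1}\geq J_{t-1}(\mu^\theta)\geq(1-\theta)V_{t-1}+\theta J_{t-1}(\nu)
+\theta\sum_kD_{r_k}(\nu_k\|\mu_k^\theta).
\]
Hence $J_{t-1}(\nu)\leq V_{t-1}-\sum_kD_{r_k}(\nu_k\|\mu_k^\theta)$. Add the
expected rate of $\nu$ in slot $t$, and apply Proposition~\ref{prop:mink} on each
subcarrier:
\[
J_t(\nu)\leq V_{t-1}+\sum_k\phi_{\bG_k(t)}\big(\ex_{\mu_k^\theta}\bP_k\big).
\]
Letting $\theta\to0$ and maximizing over $\nu$, we get
$V_t\leq V_{t-1}+\Phi(\bP(t);t)$. Therefore
\[
\sum_{t=1}^T\Phi(\bP(t);t)\geq V_T-V_0\geq J_T(\nu^*),
\]
and \eqref{eq:comp} completes the proof.
\end{IEEEproof}

\subsection{The Finite-Dimensional Policy}\label{app:newton}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:newton}]
Put $\bX_t=\bP_0-\bP(t)$ and $\bY=\bM(t)^{1/2}\bX_t\bM(t)^{1/2}$. The formula for
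$\bM$ in \eqref{eq:deriv} gives
\[
\Phi(\bP_0;t)-\Phi(\bP(t);t)=\log\det(\bI+\bY).
\]
The eigenvalues of $\bP(t)\bM(t)$ lie in $[0,1)$ and $\|\bP_0\|\leq P$, so the
eigenvalues of $\bY$ lie in $(-1,\beta]$. On this interval,
$\log(1+y)\leq y-y^2/(2(1+\beta))$. Indeed, the right side minus the left side
vanishes at $0$, and its derivative $y/(1+y)-y/(1+\beta)$ has the sign of $y$ for
$y<\beta$. Hence
\[
\Phi(\bP_0;t)-\Phi(\bP(t);t)\leq\tr(\bM(t)\bX_t)
-\tfrac12\|\bX_t\|_{\cA_t}^2+\tfrac12\|\bX_t\|_{\cA_{t-1}}^2 .
\]
The point $\bP(t+1)$ is the projection of $\bP(t)+\cA_t^{-1}\bM(t)$ onto $\cX$ in
the norm $\|\cdot\|_{\cA_t}$. Projection does not increase the distance to
$\bP_0$, so
\[
\tr(\bM(t)\bX_t)\leq\tfrac12\|\bX_t\|_{\cA_t}^2-\tfrac12\|\bX_{t+1}\|_{\cA_t}^2
+\tfrac12\|\bM(t)\|_{\cA_t^{-1}}^2 .
\]
Summing over $t$ and using $\tr\bX_1^2\leq2P^2$, we obtain
$\reg_T(\bP_0)\leq1+\frac12\sum_t\|\bM(t)\|^2_{\cA_t^{-1}}$.

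The operator $\cA_t$ is a direct sum of operators $\cA_{t,k}$ on real spaces of
dimension $m_k^2$. By Lemma~\ref{lem:inertia}, the rank-one operator
$\bX\mapsto\tr(\bM_k(t)\bX)\bM_k(t)$ is at most
$r_k(1+\beta)(\cA_{t,k}-\cA_{t-1,k})$. Together with $1-x\leq-\log x$, this gives
\[
\|\bM_k(t)\|^2_{\cA_{t,k}^{-1}}
\leq r_k(1+\beta)\tr\big(\mathrm{Id}-\cA_{t,k}^{-1}\cA_{t-1,k}\big)
\leq r_k(1+\beta)\log\frac{\det\cA_{t,k}}{\det\cA_{t-1,k}} .
\]
The sum over $t$ telescopes, and $\cA_{T,k}\preceq(1+\beta T)\cA_{0,k}$.
\end{IEEEproof}

\subsection{Isolating the Coordinates of a Covariance Matrix}\label{app:probe}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:probe}]
Index rows and columns from $0$, and put
$\mathbf v(x)=(1,x,\dots,x^{m-1})^\top$. Identify a matrix $\bX$ with the
polynomial $B(x,y)=\mathbf v(x)^\top\bX\mathbf v(y)$. The matrix is Hermitian if
and only if $\overline{B(y,x)}=B(x,y)$ for real $x,y$.

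\emph{The directions.}
For $(l,s')\in\mathcal I_m$, take the real polynomial of degree at most
$2(m-1-l)$ that equals $\mathbf 1\{s=s'\}$ at $s=1,\dots,2m-2l-1$. Replace each
monomial $x^n$ in it by
\[
\tfrac12\big(x^{\lfloor n/2\rfloor}y^{\lceil n/2\rceil}
+x^{\lceil n/2\rceil}y^{\lfloor n/2\rfloor}\big).
\]
This gives a real symmetric polynomial $g_{l,s'}(x,y)$ of degree at most $m-1-l$
in each variable, with $g_{l,s'}(s,s)=\mathbf 1\{s=s'\}$ at those nodes. Let
$\widehat\bX_{l,s'}$ be the matrix of $(\mathrm i(x-y))^l\,g_{l,s'}(x,y)$. It is
Hermitian by the criterion above.

\emph{The subspaces.}
For $(j,s)\in\mathcal I_m$, put $\epsilon_j=\delta^{2(m-j)}$. Let $\bJ_{j,s}$ be
the real $m\times(j+1)$ matrix with columns
$\epsilon_j^a\,\mathbf v^{(a)}(s)/a!$, $a=0,\dots,j$. By Taylor's formula, the
$(a,b)$ entry of $\bJ_{j,s}^\dag\widehat\bX_{l,s'}\bJ_{j,s}$ is
$\epsilon_j^{a+b}$ times the coefficient of $\xi^a\zeta^b$ in
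\[
(\mathrm i(\xi-\zeta))^l\,g_{l,s'}(s+\xi,s+\zeta).
\]
This coefficient vanishes when $a+b<l$. Therefore, as $\delta\to0$,
\begin{equation}\label{eq:jets}
\bJ_{j,s}^\dag\widehat\bX_{l,s'}\bJ_{j,s}=O(\epsilon_j^l),\qquad
\bJ_{j,s}^\dag\widehat\bX_{j,s'}\bJ_{j,s}
=\epsilon_j^j\big(\mathbf 1\{s=s'\}\boldsymbol\Delta_j+O(\epsilon_j)\big).
\end{equation}
Here $\boldsymbol\Delta_j$ is the Hermitian antidiagonal matrix with entries
$\mathrm i^j(-1)^b\binom ja$ for $a+b=j$.

After a permutation of the indices, $\boldsymbol\Delta_j$ splits into $2\times2$
blocks with one eigenvalue of each sign. When $j$ is even there is also the
central entry $\binom j{j/2}>0$. So $\boldsymbol\Delta_j$ has
$\lfloor j/2\rfloor+1$ positive eigenvalues. We can thus choose a
$(j+1)\times\rho_{(j,s)}$ matrix $\bC_j$, independent of $\delta$, with
$\bC_j^\dag\boldsymbol\Delta_j\bC_j=\bI$.

\emph{The scaling.}
Put
\[
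\bX_{l,s'}=\delta^{l^2-2ml}\,\widehat\bX_{l,s'},\qquad
\bF_{j,s}=\delta^{j^2/2}\,\bJ_{j,s}\bC_j .
\]
These exponents satisfy
\[
\delta^{j^2}\,\delta^{l^2-2ml}\,\epsilon_j^l=\delta^{(l-j)^2}.
\]
By \eqref{eq:jets}, $\bF_{j,s}^\dag\bX_{l,s'}\bF_{j,s}$ therefore tends to zero if
$l\neq j$, and to $\mathbf 1\{s=s'\}\bI$ if $l=j$.

Finally, $\boldsymbol\Delta_1$ has a negative eigenvalue. Choose $\mathbf c$ with
$\mathbf c^\dag\boldsymbol\Delta_1\mathbf c=-1$. The same computation applies to
$\mathbf f=\delta^{1/2}\bJ_{1,1}\mathbf c$.
\end{IEEEproof}

\subsection{From Effective Dimension to Regret}\label{app:urn}

The following lemma is a version of the argument of \cite{AABR09}, with channel
states drawn from a P\'olya urn. In it, derivatives with respect to $\bP$ are
taken along $\cZ$.

\begin{lemma}\label{lem:urn}
Let $\Phi_0,\dots,\Phi_N$ be the rate functions of channel states that satisfy
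\eqref{eq:rank} and $\|\bG_k\|\leq M$. Let $w^\circ$ be a probability vector with
positive entries. Put $g_i=\nabla\Phi_i(\bP^\circ)$ and
$A=-\sum_iw_i^\circ\nabla^2\Phi_i(\bP^\circ)$. If $\sum_iw_i^\circ g_i=0$ and
$A\succ0$, then
\[
\liminf_{T\to\infty}\frac{\cR_T(M)}{\log T}\geq\frac\kappa2,\qquad
\kappa=\sum_iw_i^\circ\langle g_i,A^{-1}g_i\rangle .
\]
\end{lemma}
\begin{IEEEproof}
The zero channel shows that $\cR_T(M)\geq0$, so we may assume $\kappa>0$. For
$w\in\mathbb R_+^{N+1}$, put $C(w)=\max_{\bP\in\cX}\sum_iw_i\Phi_i(\bP)$. This
function is convex and positively homogeneous, hence subadditive.

By the implicit function theorem, for $w$ near $w^\circ$ the equation
$\sum_iw_i\nabla\Phi_i(\bP)=0$ has a smooth solution $\bP(w)\in\cX$ near
$\bP^\circ$. By concavity, $\bP(w)$ attains $C(w)$. Define $g_i(w)$, $A(w)$ and
$\kappa(w)$ as in the statement, with $(w,\bP(w))$ in place of
$(w^\circ,\bP^\circ)$. Differentiation gives
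\[
\partial_iC=\Phi_i(\bP(w)),\qquad
\partial_j\bP=A(w)^{-1}g_j(w),\qquad
\partial_i\partial_jC=\langle g_i(w),A(w)^{-1}g_j(w)\rangle .
\]
Let $e_i$ be the coordinate vectors. Since $\sum_iw_ig_i(w)=0$, we have
$\sum_iw_i\nabla^2C(w)[e_i-w,e_i-w]=\kappa(w)$.

Fix $0<\varepsilon<\min\{1,\kappa\}$. By continuity and Taylor's formula, there
are $\sigma>0$ and $b<\infty$ such that
\begin{equation}\label{eq:gap}
\sum_iw_i\,C\Big(w+\frac{e_i-w}n\Big)-C(w)
\geq\frac{\kappa-\varepsilon}{2n^2}-\frac b{n^3}
\end{equation}
for all probability vectors $w$ with $\|w-w^\circ\|_2\leq\sigma$ and all
$n\geq2/\sigma$. By convexity, the left side is nonnegative for every probability
vector $w$ and every $n\geq1$.

Choose $a\geq\max\{1,2/\sigma,1/(\varepsilon\sigma^2)\}$. Put $w(0)=w^\circ$. In
slot $t$, draw the state $i_t$ from $w(t-1)$ and set
\[
w(t)=w(t-1)+\frac{e_{i_t}-w(t-1)}{a+t}
=\frac{aw^\circ+\sum_{s\leq t}e_{i_s}}{a+t}.
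\]
This sequence does not depend on the policy. The process $w(t)$ is a martingale,
and $\ex\|w(t)-w^\circ\|_2^2\leq\sum_{s\geq1}(a+s)^{-2}\leq1/a$. For each $t$,
Markov's inequality shows that $\|w(t)-w^\circ\|_2\leq\sigma$ with probability at
least $1-\varepsilon$. Writing $c_t=\ex C(w(t))$, we deduce from \eqref{eq:gap} that
\begin{equation}\label{eq:incr}
c_t-c_{t-1}\geq\frac{(1-\varepsilon)(\kappa-\varepsilon)}{2(a+t)^2}
-\frac b{(a+t)^3}.
\end{equation}

Given the past and the randomness of the policy, $i_t$ has law $w(t-1)$. Hence any
policy has expected rate at most $c_{t-1}$ in slot $t$. By subadditivity, the best
fixed profile earns
\[
C\Big(\sum_{t\leq T}e_{i_t}\Big)\geq(a+T)C(w(T))-aC(w^\circ).
\]
The worst channel sequence is at least as bad as this random one, so
\[
\cR_T(M)\geq(a+T)c_T-ac_0-\sum_{t=1}^Tc_{t-1}
=\sum_{t=1}^T(a+t)(c_t-c_{t-1}).
\]
By \eqref{eq:incr}, this is at least
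$\frac12(1-\varepsilon)(\kappa-\varepsilon)\log T-O(1)$. Let $T\to\infty$ and then
$\varepsilon\to0$.
\end{IEEEproof}

\subsection{Construction of the Hard Channels}\label{app:lower}

Call $\bM\in\cE$ \emph{admissible} if each block $\bM_k$ is positive semidefinite
of rank at most $r_k$. Associate with it the linear form
$\ell_\bM(\bX)=\tr(\bM\bX)$ and the quadratic form
$a_\bM(\bX)=\tr(\bM\bX\bM\bX)$ on $\cE$.

Let $A$ and $S$ be quadratic forms on $\cE$ with $A\succ0$, and let $c$ be a
nonzero linear form. Define $\kappa(A,S,c)$ as the sum of the values of $S$ over an
$A$-orthonormal basis of $\ker c$. Such a basis is completed to one of $\cE$ by a
multiple of $A^{-1}c$. In any coordinates, therefore,
\begin{equation}\label{eq:kappa}
\kappa(A,S,c)=\tr(A^{-1}S)-\frac{c^\top A^{-1}SA^{-1}c}{c^\top A^{-1}c}.
\end{equation}
This quantity is continuous. It is unchanged if $c$ is rescaled, or if all three
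forms are composed with one invertible linear map.

\begin{lemma}\label{lem:realize}
Let $\bM_0\neq0$ and $\bM_1,\dots,\bM_N$ be admissible elements of $\cE$. Put
$A=\sum_{i\geq1}a_{\bM_i}$ and $S=\sum_{i\geq1}\ell_{\bM_i}^2$, and suppose that
$A\succ0$. Then, for every $M>0$,
\[
\liminf_{T\to\infty}\frac{\cR_T(M)}{\log T}\geq\frac12\kappa(A,S,\ell_{\bM_0}).
\]
\end{lemma}
\begin{IEEEproof}
We make state $0$ frequent and weak, and the other states rare and strong. For
small $\theta>0$, put
\[
w_0=1-N\theta^4,\quad\bN_0=\theta\bM_0,\qquad
w_i=\theta^4,\quad\bN_i=\theta^{-2}\bM_i\quad(i\geq1).
\]
As $\theta\to0$, with sums over $i\geq0$,
\[
A_\theta:=\sum_iw_ia_{\bN_i}\to A,\qquad
S_\theta:=\sum_iw_i\ell_{\bN_i}^2\to S,\qquad
\theta^{-1}\bar\bN\to\bM_0,
\]
where $\bar\bN=\sum_iw_i\bN_i$. Also $A_\theta\succeq A\succ0$. The matrix
$\bar\bN$ is positive definite. Otherwise some vector $\mathbf u\neq0$, supported
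on one subcarrier, would be annihilated by every $\bM_i$, and we would have
$A(\mathbf u\mathbf u^\dag)=0$.

For $\gamma>0$, let
$\mathcal T(\bX)=\gamma\bar\bN^{-1/2}\bX\bar\bN^{-1/2}$. Put
$\bN_i'=\mathcal T(\bN_i)$, and define channel state $i$ by the block-diagonal
matrix
\[
\bG^{(i)}=\bN_i'(\bI-\bP^\circ\bN_i')^{-1}.
\]
Each block of $\bP^\circ$ is a multiple of the identity. So, for small $\gamma$,
each $\bG^{(i)}$ is admissible and has norm at most $M$. By \eqref{eq:deriv}, the
rate function of state $i$ has, at $\bP^\circ$, the differential
$\ell_{\bN_i'}=\ell_{\bN_i}\circ\mathcal T$ and the Hessian
$-a_{\bN_i'}=-a_{\bN_i}\circ\mathcal T$.

Since $\sum_iw_i\bN_i'=\gamma\bI$, the mean differential
$\ell_{\bar\bN}\circ\mathcal T$ has kernel exactly $\cZ$. Lemma~\ref{lem:urn}
therefore applies with $w^\circ=w$, and its constant equals
\[
\kappa(A_\theta\circ\mathcal T,\,S_\theta\circ\mathcal T,\,
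\ell_{\bar\bN}\circ\mathcal T)
=\kappa(A_\theta,S_\theta,\theta^{-1}\ell_{\bar\bN}).
\]
Let $\theta\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:probe} on every subcarrier, and let $\alpha$ range
over the disjoint union of the sets $\mathcal I_{m_k}$. Regard $\bX_\alpha$ and
$\bM_\alpha=\bF_\alpha\bF_\alpha^\dag$ as elements of $\cE$ supported on the
subcarrier of $\alpha$. Each $\bM_\alpha$ is admissible. As $\delta\to0$,
\begin{align*}
\tr(\bM_\alpha\bX_{\alpha'})
&=\tr(\bF_\alpha^\dag\bX_{\alpha'}\bF_\alpha)
\to\rho_\alpha\mathbf 1\{\alpha=\alpha'\},\\
\tr(\bM_\alpha\bX_{\alpha'}\bM_\alpha\bX_{\alpha''})
&=\tr\big[(\bF_\alpha^\dag\bX_{\alpha'}\bF_\alpha)
(\bF_\alpha^\dag\bX_{\alpha''}\bF_\alpha)\big]
\to\rho_\alpha\mathbf 1\{\alpha=\alpha'=\alpha''\}.
\end{align*}
Let $A=\sum_\alpha a_{\bM_\alpha}$ and $S=\sum_\alpha\ell_{\bM_\alpha}^2$. Their
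Gram matrices on the family $(\bX_\alpha)$ tend to $\diag(\rho_\alpha)$ and
$\diag(\rho_\alpha^2)$, respectively. The family has $\dim\cE$ members by
\eqref{eq:count}. For small $\delta$ it is therefore a basis of $\cE$, and
$A\succ0$. We evaluate \eqref{eq:kappa} in this basis. The first term tends to
$\sum_\alpha\rho_\alpha=L$.

\emph{The case $\chi=1$.}
Let $\alpha_1$ be the index $(0,1)$ on any subcarrier, so $\rho_{\alpha_1}=1$. Use
the family $(\bM_\alpha)$ in Lemma~\ref{lem:realize}, with
$\bM_0=\bM_{\alpha_1}$. The coordinate vector of $\ell_{\bM_0}$ tends to
$e_{\alpha_1}$, so the fraction in \eqref{eq:kappa} tends to $1$. Thus
$\kappa\to L-1$.

\emph{The case $\chi=0$.}
Let $\alpha_1$ be the index $(1,1)$ on a subcarrier with $m_k\geq2$, and let
$\mathbf f$ be the vector of Proposition~\ref{prop:probe} on that subcarrier. Let
$\alpha_2$ be the index $(0,1)$ on a different subcarrier. Both indices have
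multiplicity $1$. Replace the two members $\bM_{\alpha_1}$ and $\bM_{\alpha_2}$ of
the family by their sum, and take
$\bM_0=\mathbf f\mathbf f^\dag+\bM_{\alpha_2}$. Both new matrices are admissible,
because the two subcarriers differ.

For the same reason, the replacement leaves $A$ unchanged. The limit of $S$
changes only in its $\{\alpha_1,\alpha_2\}$ block, which becomes
$\big(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\big)$. So $\tr(A^{-1}S)$ still
tends to $L$. The coordinate vector of $\ell_{\bM_0}$ tends to
$e_{\alpha_2}-e_{\alpha_1}$. This vector is fixed by the limit of $A^{-1}$ and
annihilated by the limit of $S$. Hence the fraction in \eqref{eq:kappa} tends to
$0$, and $\kappa\to L$.

In both cases, Lemma~\ref{lem:realize} applies for each small $\delta$. Letting
$\delta\to0$ proves the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:minimax}]
Theorems~\ref{thm:upper} and \ref{thm:lower} give $(L-\chi)/2\leq c\leq U/2$. The
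terms of \eqref{eq:U} decrease, so
\[
rm^2\geq U(m,r)\geq\frac rm\,U(m,m)\geq\frac{rm^2}3 .
\]
Next, using $m^2-(m-1)^2=2m-1$ in the term $j=0$,
\[
2L(m,r)\geq2m-1+\sum_{j=0}^{r-1}\big[(m-2j)_+^2+(m-2j-1)_+^2\big]
\geq2m-1+U(m,r).
\]
Outside the trivial case, $\sum_k(2m_k-1)\geq2$. Thus $U\leq2(L-\chi)$, which
proves \eqref{eq:sandwich}. Finally, $(m-2j)_+^2\geq m^2-4mj$ gives
$L(m,r)\geq rm^2-2mr(r-1)$, which proves \eqref{eq:massive}.
\end{IEEEproof}

\subsection{Separate Updates of Power and Covariance}\label{app:AXL}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:AXL}]
Take $P=\bar p_k=1$. Algorithm~1 of \cite{MB14} transmits
$\bP_k(t)=p_k(t)\bQ_k(t)$, where
\[
p_k(t)\propto\exp\Big(\frac\eta{\sqrt t}\sum_{s<t}\tr[\bM_k(s)\bQ_k(s)]\Big),
\qquad
\bQ_k(t)\propto\exp\Big(\frac\eta{\sqrt t}\sum_{s<t}p_k(s)\bM_k(s)\Big),
\]
normalized so that $\sum_kp_k(t)=1$ and $\tr\bQ_k(t)=1$. Put
$a=\min\{1/20,8/\eta\}$ and $c=\eta a/8\leq1$. Let $\bG_1=\diag(3a/2,0)$, and let
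$\bG_k=a\bI$ for $2\leq k\leq128$.

Since $0\preceq\bM_1(s)\preceq\bG_1$, the exponent that defines $\bQ_1(t)$ has the
form $\diag(u_t,0)$, with
\[
0\leq u_t\leq\frac{12c}{\sqrt t}\sum_{s<t}p_1(s).
\]
We show by induction that $u_t\leq1/5$. We have $u_1=0$. Suppose that
$u_s\leq1/5$ for all $s\leq t$. The first diagonal entry of $\bQ_1(s)$ is then at
most $\frac12+\frac14u_s\leq0.55$, so
\[
\tr[\bM_1(s)\bQ_1(s)]\leq\tr[\bG_1\bQ_1(s)]\leq0.825a .
\]
For $k\geq2$ we have $\tr[\bM_k(s)\bQ_k(s)]\geq a/(1+a)\geq0.95a$. The gap is at
least $a/8$ in each slot. For $s\leq t$, it follows that
\[
p_1(s)\leq\frac{e^{-c(s-1)/\sqrt s}}{127}
\leq\frac{e^{1-c\sqrt s}}{127}\leq\frac1{127\,c\sqrt s}.
\]
Hence $u_{t+1}\leq24/127<1/5$, which completes the induction.

In every slot, the rate of the algorithm is thus at most
$\sum_k\tr[\bG_k\bP_k(t)]\leq a$. Putting all the power on the first antenna of
subcarrier $1$ gives the rate $\log(1+3a/2)\geq4a/3$. The regret is therefore at
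least $aT/3$.
\end{IEEEproof}

\end{document}
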